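# Simulated Annealing: Sharp limits of finite-time guarantees for a given proposal distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated annealing on a bounded continuous domain admits finite-time guarantees that hold for every optimization criterion: with prescribed confidence, the state of the chain is beaten by more than $\epsilon$ on at most a fraction $\alpha$ of the domain. We determine how many steps such a guarantee requires, for every symmetric proposal density with a spectral gap. We construct a criterion that defeats all cooling schedules, and we show that one geometric schedule nearly attains the resulting lower bound. For local proposals, the known exponential dependence on $1/\epsilon$ cannot be removed. For Gaussian proposals with correlation $\rho$, the optimal number of steps is $\alpha^{-\chi+o(1)}$ in every dimension. We find $\chi$ in closed form. It has a phase transition in $\rho$ and tends to $(1+\rho)/(1-\rho)$ as $\epsilon\to0$. For $\rho\ge1/2$ and small $\epsilon$, no constant temperature achieves this exponent.

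---

The maximum of a function of continuous variables can be hidden on an arbitrarily small set. A guarantee that holds for all bounded criteria must therefore concede part of the domain. It can promise a point whose value is exceeded by more than $\epsilon$ on at most a fraction $\alpha$ of the domain. At fixed confidence, the best of about $1/\alpha$ independent uniform samples is such a point [3].

Lecchini-Visintini, Lygeros and Maciejowski [1] showed that the state of a simulated annealing chain satisfies a guarantee of this kind. They left open the choice of proposal distribution and cooling schedule, and expected Markov chain methods to be no less efficient than independent sampling. Their later paper counts the steps for the independent uniform proposal. The general bound obtained there is a power of $1/\alpha$ whose exponent is of order $1/\epsilon$ [2, Proposition 9].

Most other quantitative results on annealing depend on the landscape. The classical theory [5, 6, 7] and its continuous counterparts [8, 9] are stated in terms of the energy barriers of a fixed criterion. Recent work treats chains that mix slowly, under conditions on the equilibrium distributions such as weak Poincaré inequalities [11, 12].

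Here we fix the proposal and ask for the best guarantee that any schedule gives against the worst criterion. The answer is governed by one function of the proposal: the smallest probability of jumping from a set of one given volume to a set of another. To our knowledge, both the lower bound and the upper bound are new. The lower bound shows that the exponent in [2] is essentially the true cost of every local proposal. The upper bound shows that correlated Gaussian proposals need only a number of steps polynomial in $1/\alpha$ and $\log(1/\epsilon)$, whatever the criterion and the dimension.

The proofs draw on three earlier ideas. Following a chain while giving up a small amount of probability goes back to Lovász and Simonovits [10], and is developed for annealing in [11]. Hitting probabilities and capacities are standard tools in the study of metastability [13]. The Gaussian exponent rests on Borell's isoperimetric theorem [14].

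In *Simulated annealing* we describe the algorithm and the quantity to be bounded. In *Convergence* we explain why total variation estimates cannot give the answer. In *Finite-time guarantees and their limits* we state the results, and in *Conclusions* we discuss their scope. The proofs of the theorems are in the appendices.

## 1 Simulated annealing

Simulated annealing [4] runs the Metropolis algorithm while its equilibrium distribution is made to concentrate on high values of the criterion. The user chooses how moves are proposed and how the temperature changes. We use the equilibrium distributions of [1].

### 1.1 Our setting

Let $\Theta\subset\mathbb R^N$ be bounded and of positive Lebesgue measure, and let $\lambda$ be the uniform probability measure on it. A *criterion* is a measurable function $U:\Theta\to[0,1]$. Throughout, $\epsilon,\alpha,\sigma\in(0,1)$ and $\delta>0$.

**Definition 1** ([1])**.** A point $\theta$ is an *approximate global optimizer* of $U$, with value imprecision $\epsilon$ and residual domain $\alpha$, if $\lambda\{\theta':U(\theta')>U(\theta)+\epsilon\}\le\alpha$. We write $\Theta_U(\epsilon,\alpha)$ for the set of these points.

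A *proposal* is a Markov kernel $Q(\theta,d\theta')=q(\theta,\theta')\lambda(d\theta')$ with a symmetric density $q$. Its *spectral gap* $\Gamma$ is one minus the norm of $Q$ on the mean-zero functions of $L^2(\lambda)$. We assume $\Gamma>0$. This is a property of the proposal alone.

The chain starts from $\boldsymbol\theta_0\sim\lambda$. At step $t$ it draws $\theta'$ from $Q(\boldsymbol\theta_{t-1},\cdot)$ and moves there with probability
$$\min\left\{1,\left[\frac{U(\theta')+\delta}{U(\boldsymbol\theta_{t-1})+\delta}\right]^{J_t}\right\}.$$
Otherwise it stays where it is. The kernel $P_t$ of this step is reversible with respect to $\pi^{(J_t)}\propto(U+\delta)^{J_t}\lambda$.

A *schedule* is any sequence $J_1,\dots,J_k\ge0$, not necessarily monotone. It is fixed in advance and may depend on everything except $U$. The object of this paper is
$$k^*=\min\big\{k\ge1:\ \text{some schedule gives }\mathbb P\{\boldsymbol\theta_k\in\Theta_U(\epsilon,\alpha)\}\ge\sigma\text{ for every }U\big\}.$$

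It helps to measure values on the scale seen by the acceptance rule. Put
$$D=\log\frac{1+\delta}{\delta},\qquad W(s)=\frac1D\log\frac{s+\delta}{\delta},\qquad \beta=JD .$$
Then $W$ is an increasing, strictly concave bijection of $[0,1]$, and $\pi^{(J)}\propto e^{\beta W(U)}\lambda$. On this scale the imprecision becomes
$$r=1-W(1-\epsilon)=\frac1D\log\frac{1+\delta}{1+\delta-\epsilon}. \tag{1}$$
We have $\epsilon/[(1+\delta)D]\le r<\epsilon$, so $r$ is of order $\epsilon$ for fixed $\delta$.

*Remark 1:* As in [1, 2], the guarantee concerns the state $\boldsymbol\theta_k$. Our lower bounds do not apply to a procedure that stores the best point seen so far, which can simply take $J_t=0$. They measure how fast annealing itself can concentrate probability on good points.

## 2 Convergence

The confidence certified in [1, Theorem 2] is a universal lower bound on $\pi^{(J)}(\Theta_U(\epsilon,\alpha))$, minus the total variation distance from the law of $\boldsymbol\theta_k$ to $\pi^{(J)}$. Suppose that $\alpha<1/2$ and that this difference is at least $\sigma$ for every $U$. Two elementary examples show what this costs.

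First let $U=1$ on a set of measure $2\alpha$, and let $U$ equal a constant just below $1-\epsilon$ elsewhere. The approximate global optimizers are exactly the points of that set. Letting the constant increase to $1-\epsilon$ gives
$$\sigma\le2\alpha e^{\beta r}. \tag{2}$$

Next let $U$ be the indicator of a set $A$ of measure $m=2e^{-\beta}/\sigma$. Then $\pi^{(J)}(A)\ge1-\sigma/2$. Until it enters $A$, the chain is the stationary proposal chain, so $\mathbb P\{\boldsymbol\theta_k\in A\}\le(k+1)m$. Since the distance must be at most $1-\sigma$, we obtain
$$k+1\ge\frac{\sigma^2}{4}e^\beta\ge\frac{\sigma^2}{4}\Big(\frac{\sigma}{2\alpha}\Big)^{1/r}. \tag{3}$$
If $m>1$, the first inequality is trivial.

Thus a total variation certificate takes order $\alpha^{-1/r}$ steps for every proposal. However, the chain need not be near equilibrium for its state to be an approximate global optimizer. To learn whether (3) is a limitation of the algorithm, we must study the chain out of equilibrium.

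## 3 Finite-time guarantees and their limits

Consider a high plateau of measure $a$ and a slightly lower plateau, a trap, of measure $\tau$. Suppose that $U=0$ elsewhere. The chain can leave the trap by descending to level zero. But equilibrium favors the high plateau only when $e^{\beta r}\ge\tau/a$, and at that temperature the transfer takes about $(\tau/a)^{1/r}$ steps. The chain can also jump directly between the plateaus. The following definition measures this second possibility.

**Definition 2.** The *jump profile* of $Q$ is the function on $(0,1]^2$ given by
$$\varphi(\tau,a)=\inf\Big\{\frac1\tau\int_TQ(\theta,A)\,\lambda(d\theta):\ \lambda(T)=\tau,\ \lambda(A)=a\Big\}.$$

If $0\le w\le1$, $\int w\,d\lambda\ge\tau$ and $\lambda(A)\ge a$, then
$$\int w\,Q(\cdot,A)\,d\lambda\ \ge\ \varphi(\tau,a)\int w\,d\lambda. \tag{4}$$
To see this, shrink $A$ to measure $a$ and scale $w$ down to integral $\tau$. Since $\lambda$ has no atoms, the left side is then minimized by the indicator of a set on which $Q(\cdot,A)$ is smallest. It follows that $\varphi$ is non-decreasing in each argument and that $\varphi(\tau,a)\le\varphi(1,a)=a$.

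Our first theorem says that these two ways of leaving a trap suffice for every criterion.

**Theorem 1.** *Let*
$$\Lambda=\log\frac{100}{\alpha(1-\sigma)r},\qquad G=\frac{10^6\Lambda^4}{(1-\sigma)^2}.$$
*Suppose that, for some $\tau\in(0,1]$,*
$$k\ \ge\ \frac{G}{\Gamma^2}\max\left\{\frac1{\varphi(\tau,\alpha/2)},\ \Big(\frac{G\tau}{\alpha}\Big)^{1/r}\right\}. \tag{5}$$
*Then the geometric schedule $J_t=e^{2\Lambda t/k}/(2D)$ gives $\mathbb P\{\boldsymbol\theta_k\in\Theta_U(\epsilon,\alpha)\}\ge\sigma$ for every criterion $U$.*

*Proof.* See Appendix A.

For a given $k$, the schedule depends on neither $\tau$ nor $Q$. The next theorem says that no schedule does much better.

**Theorem 2.** *For every proposal, every $k\ge1$ and all $a,\tau\in(0,1]$, there is a criterion $U$ taking at most three values such that, for every schedule,*
$$\mathbb P\{\boldsymbol\theta_k\in\Theta_U(\epsilon,\alpha)\}\ \le\ 25\left[\frac{\alpha}{\Gamma a}+\frac{k^ra}{\Gamma\tau}+k\,\varphi(\tau,a)\right]. \tag{6}$$

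*Proof.* See Appendix B.

To compare the two bounds, define
$$K(a)=\inf_{0<\tau\le1}\max\left\{\frac1{\varphi(\tau,a)},\ \Big(\frac\tau a\Big)^{1/r}\right\}.$$
Since $\varphi(\tau,a)\le a$, with equality at $\tau=1$, we have $a^{-1}\le K(a)\le a^{-1/r}$.

**Corollary 1.** *For every proposal and every $\alpha\le\sigma\Gamma/100$,*
$$\Big(\frac{\sigma\Gamma}{100}\Big)^{1/r}K\Big(\frac{100\alpha}{\sigma\Gamma}\Big)\ \le\ k^*\ \le\ \frac{2G^{1+1/r}}{\Gamma^2}\,K\Big(\frac\alpha2\Big).$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound put $a=100\alpha/(\sigma\Gamma)$, take any $0<c<K(a)$, and set $\tau=ac^r<1$. Then $(\tau/a)^{1/r}=c$, so $1/\varphi(\tau,a)>c$. In (6) with $k=k^*$, the first term contributes $\sigma/4$. One of the other two must therefore contribute at least $\sigma/4$. In either case $k^*\ge(\sigma\Gamma/100)^{1/r}c$. $\square$

For fixed $\epsilon,\delta,\sigma$ and $\Gamma$, the two sides differ only by a constant factor in the argument of $K$ and a factor polylogarithmic in $1/\alpha$.

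Call a proposal *local* if there are two sets of positive measure between which it never jumps. An example is a uniform step of length at most $1/4$ on the unit torus. For a local proposal there is $\tau_0>0$ with $\varphi(\tau_0,a)=0$ for all small $a$, and hence $K(a)\ge(\tau_0/a)^{1/r}$. Every fixed local proposal therefore has
$$k^*=\alpha^{-1/r+o(1)}\qquad(\alpha\to0). \tag{7}$$
Here (3) is the true cost of the algorithm. Its exponent exceeds $1/\epsilon$ for every offset $\delta$.

We now turn to a standard family whose step size can also be made small, but which is not local. Let $\Theta=(0,1)^N$, let $\Phi$ be the standard normal distribution function, and write $x=\Phi^{-1}(\theta)$ coordinatewise. The *Gaussian proposal with correlation* $\rho\in[0,1)$ is
$$x'=\rho x+\sqrt{1-\rho^2}\,Z,\qquad Z\sim\mathcal N(0,I_N).$$
This is the preconditioned Crank–Nicolson proposal [15], transported to the cube. It has a symmetric density with respect to $\lambda$. Its eigenvalues are the powers of $\rho$, so $\Gamma=1-\rho$.

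**Theorem 3.** *Fix $\epsilon,\delta,\sigma$ and $\rho$. For the Gaussian proposal, $k^*=\alpha^{-\chi+o(1)}$ as $\alpha\to0$, uniformly in $N$, where*
$$\chi=\begin{cases}\dfrac{1-\rho^2}{\big(1-\rho\sqrt{1-r}\big)^2}&\text{if }\rho\le\sqrt{1-r},\\[3mm]\dfrac1r&\text{if }\rho\ge\sqrt{1-r}.\end{cases} \tag{8}$$

*Proof.* See Appendix C.

The exponent does not depend on $\sigma$, so the best universal confidence passes from near 0 to near 1 at this power of $1/\alpha$. Moreover $\chi>1$ whenever $\rho>0$. In the worst case, any positive correlation thus makes the annealing chain polynomially slower than independent sampling, contrary to the expectation in [1].

On the other hand, $\chi$ never exceeds its limit as $\epsilon\to0$, which is $(1+\rho)/(1-\rho)$. This number is the integrated autocorrelation time of a coordinate of $x$ under the proposal chain. For $\epsilon=0.01$ and $\delta=0.15$, values used in [2], the exponent in (3) and (7) is about 233. With $\rho=1/2$, formula (8) gives $\chi\approx2.99$.

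*Remark 2:* Take $\tau=\alpha/G$ in Theorem 1 and use the lower bound (18) of Appendix C. For fixed $\rho$ and $\delta$, this gives a number of steps polynomial in $1/\alpha$, $1/(1-\sigma)$ and $\log(1/\epsilon)$, and independent of $N$.

Finally, we show that an exponent bounded in $\epsilon$ is a consequence of cooling. Wegener [16] separated annealing from constant temperature on instances of the minimum spanning tree problem. The separation below is between their best universal guarantees.

**Theorem 4.** *Fix $\epsilon\le1/2$, $\delta$, $\sigma$, and the Gaussian proposal with $\rho\ge1/2$. For all sufficiently small $\alpha$, a constant schedule that gives confidence $\sigma$ for every criterion has length*
$$k>\alpha^{-r^{-2/3}/16}.$$

*Proof.* See Appendix D.

This exponent exceeds $\epsilon^{-2/3}/16$, whereas geometric cooling achieves an exponent of at most $(1+\rho)/(1-\rho)$.

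## 4 Conclusions

For symmetric proposals with a spectral gap, the cost of a universal guarantee is determined by the jump profile, up to the factors in Corollary 1. Three-valued criteria are nearly the hardest, and geometric cooling is nearly the best schedule. With a local proposal, no analysis can improve on the exponent $1/r$ required by the total variation approach. With a Gaussian proposal, it can be improved to exactly (8).

We have not optimized the dependence on $\sigma$ and $\Gamma$, or the exponent in Theorem 4. The lower bounds also cover the expected-value criteria of [1], which include deterministic criteria as a special case. Theorem 1 assumes exact evaluations of $U$.

## A Proof of Theorem 1

In the appendices, integrals are with respect to $\lambda$. Write
$$\mathcal E(v,w)=\int v\,(I-Q)w=\frac12\iint q(\theta,\theta')\,[v(\theta)-v(\theta')]\,[w(\theta)-w(\theta')].$$
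By the definition of $\Gamma$,
$$\Gamma\operatorname{Var}_\lambda(v)\le\mathcal E(v,v)\le(2-\Gamma)\int v^2. \tag{9}$$
Let $f_t$ be the density of $\boldsymbol\theta_t$. Since $f_0=1$ and $f_t\le f_{t-1}+Qf_{t-1}$, we have $f_t\le2^t$ for every schedule.

We compare $f_t$ with an *unnormalized* equilibrium density $\nu_t$, and show that little probability lies above a constant multiple of $\nu_t$. The scale of $\nu_t$ is set by a quantile of $U$, so narrow peaks that the chain has not found do not affect it.

**Parameters.** Let $X$ be the maximum in (5) and let $\xi=1-\sigma$. Put
$$L=5\Lambda,\qquad \eta=\frac{\xi}{360\Lambda^2},\qquad \gamma=\frac{2\Lambda}k,\qquad b_*=\max\Big\{\frac12,\ \frac1r\log\frac{G\tau}\alpha\Big\}.$$
We have $e^\Lambda\ge\max\{100,\Lambda^2,L\}$, $X\ge2/\alpha$ and $k\ge GX$. These give
$$\frac1{\alpha\eta}\le\frac G\alpha\le e^L,\quad G\eta^2\ge e^2,\quad rb_*\le L,\quad e^{b_*}\le X,\quad \gamma L\le1,\quad \gamma b_*\le1. \tag{10}$$

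Let $\beta_t=e^{\gamma t}/2$ for $0\le t\le k$, so that $\beta_t=J_tD$ for $t\geq 1$. Let $t_0$ be the largest $t\le k$ with $\beta_t\le b_*$. Put $b=\beta_{t_0}$ and $r'=r(1-1/L)$. If $t_0<k$, then $b\ge b_*e^{-\gamma}\ge b_*-1$, so $r'b\ge rb_*-2$. Hence, in that case,
$$\alpha\eta^2e^{r'b}\ge\tau. \tag{11}$$

**The comparison density.** Let $y=\inf\{s:\lambda(U>s)\le\alpha\}\in[0,1]$. Then $\lambda(U>y)\le\alpha\le\lambda(U\ge y)$. Put $V=W(y)-W(U)$, so that $|V|\le1$ and $\lambda(V\le0)\ge\alpha$. A point outside $\Theta_U(\epsilon,\alpha)$ has $U<y-\epsilon$. By the concavity of $W$, it has $V>r$. Define
$$\nu_t=\alpha^{-1}\exp\{-\beta_tV+r'(\beta_t-b)_+\}.$$
The kernel $P_t$ is reversible with respect to $\nu_t\lambda$.

Let $\Psi$ be the convex function with $\Psi(0)=0$ and $\Psi'(s)=\min\{(s-2)_+,1\}$. Put
$$F_t=\int\nu_t\,\Psi(f_t/\nu_t).$$
Since $\nu_0\ge e^{-1/2}>1/2$, we have $F_0=0$. We will prove that
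$$F_t-F_{t-1}\le18\gamma L\eta\qquad(1\le t\le k). \tag{12}$$

Fix $t$. Set $(H,\tilde V)=(1/\alpha,\,V)$ if $t\le t_0$, and $(H,\tilde V)=(e^{-r'b}/\alpha,\,V-r')$ otherwise. In both cases
$$\nu_{t-1}=He^{-\beta_{t-1}\tilde V},\qquad \nu_t=He^{-\beta_t\tilde V}.$$
Define
$$g=f_{t-1}/\nu_t,\qquad u=\Psi'(g),\qquad S=\{\tilde V>0\},\qquad M=\int_Su^2\nu_t.$$
Where $u>0$ we have $\nu_t<f_{t-1}/2$, so $\int_{\{u>0\}}\nu_t\le1/2$. Also $u=0$ on the set
$$A=\{V\le0,\ f_{t-1}\le2/\alpha\},$$
and $\lambda(A)\ge\alpha/2$ by Markov's inequality.

**The effect of cooling.** For fixed $f\geq 0$, the map $\nu\mapsto\nu\Psi(f/\nu)$ is convex. Its derivative is $-[s\Psi'(s)-\Psi(s)]$ at $s=f/\nu$, and $0\le s\Psi'(s)-\Psi(s)\le3\Psi'(s)$. Since $\nu_{t-1}\le\nu_t$ outside $S$,
$$\int\nu_t\Psi(g)-F_{t-1}\le3\int_Su\,(\nu_{t-1}-\nu_t).$$

On $S$ put $z=\beta_t\tilde V>0$. Then $\nu_{t-1}-\nu_t\le H\gamma ze^{-(1-\gamma)z}$. For $z\le L$, this bound is at most $3\gamma L\nu_t$. For $z\geq L$ it decreases in $z$, and so is at most $3\gamma LHe^{-L}\le3\gamma L\eta$, by (10). The Cauchy–Schwarz inequality gives $\int_Su\nu_t\le\sqrt M$. Therefore
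$$\int\nu_t\Psi(g)-F_{t-1}\le9\gamma L(\sqrt M+\eta). \tag{13}$$

**The effect of the Metropolis step.** By reversibility, $f_t/\nu_t=P_tg$. Since $0\le\Psi''\le1$,
$$\Psi(s)-\Psi(m)-\Psi'(m)(s-m)\ge\tfrac12[\Psi'(s)-\Psi'(m)]^2.$$
Take $m=P_tg(\theta)$ and $s=g(\theta')$, and average over $\theta'\sim P_t(\theta,\cdot)$. The right side is then at least half the variance of $u(\theta')$. Integrating against $\nu_t$ gives
$$\int\nu_t\Psi(g)-F_t\ge\frac12\int\nu_t\,u\,(I-P_t^2)u.$$

The Dirichlet form of $P_t$ is
$$\mathcal E_t(v)=\int\nu_t\,v\,(I-P_t)v=\frac12\iint\min\{\nu_t(\theta),\nu_t(\theta')\}\,q(\theta,\theta')\,[v(\theta)-v(\theta')]^2.$$
Put $v_s=v\,1_{\{\nu_t>s\}}$. Writing the minimum as an integral over levels and using (9), we find
$$\mathcal E_t(v)\le\int_0^\infty\mathcal E(v_s,v_s)\,ds\le(2-\Gamma)\int\nu_tv^2.$$
So the spectrum of the self-adjoint operator $P_t$ lies in $[\Gamma-1,1]$, and $I-P_t^2\ge\Gamma(I-P_t)$. Hence
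$$\int\nu_t\Psi(g)-F_t\ge\frac\Gamma2\,\mathcal E_t(u). \tag{14}$$

If $M\le\eta^2$, then (13) and (14) already prove (12). Suppose that $M>\eta^2$. We claim that
$$\mathcal E_t(u)\ge\frac{\Gamma M}{4X}. \tag{15}$$

**High temperatures.** For $t\le t_0$ we compare with the proposal chain, in the manner of [6]. We have $\nu_t\ge e^{-b}/\alpha\ge1/(\alpha X)$ everywhere. Hence $\mathcal E_t(u)\ge\Gamma\operatorname{Var}_\lambda(u)/(\alpha X)$.

Let $\bar u=\int u$. Because $u$ vanishes on $A$, $\operatorname{Var}_\lambda(u)\ge\alpha\bar u^2/2$. Because $\nu_t\le1/\alpha$ on $S$,
$$M\le\int_{S\cap\{u>0\}}\big[2(u-\bar u)^2+2\bar u^2\big]\nu_t\le\frac2\alpha\operatorname{Var}_\lambda(u)+\bar u^2\le\frac4\alpha\operatorname{Var}_\lambda(u).$$
This proves (15) for $t\le t_0$.

**Low temperatures.** For $t>t_0$ we keep only the jumps between $S$ and $A$. These sets are disjoint, and $\nu_t$ is smaller on $S$ than on $A$. Thus
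$$\mathcal E_t(u)\ge\int_Su^2\nu_t\,Q(\cdot,A).$$
The function $w=1_Su^2\nu_t/H$ takes values in $[0,1]$. Its integral is $M/H>\eta^2/H\ge\tau$, by (11). Now (4) gives $\mathcal E_t(u)\ge\varphi(\tau,\alpha/2)M\ge M/X$, which proves (15).

**Conclusion.** When $M>\eta^2$, the right side of (13) is at most
$$\frac{18\gamma LM}\eta=\frac{64800\,\Lambda^4M}{\xi k}\le\frac{\Gamma^2M}{8X},$$
by (5). Together with (14) and (15), this gives $F_t\le F_{t-1}$. So (12) holds at every step, and $F_k\le18k\gamma L\eta=\xi/2$.

Outside $\Theta_U(\epsilon,\alpha)$ we have $V>r$. There,
$$\nu_k\le\alpha^{-1}e^{-\beta_kr/L}\le\alpha^{-1}e^{-50/(\alpha\xi)}\le\xi/50.$$
Since $s\le\Psi(s)+5/2$, we conclude that
$$\mathbb P\{\boldsymbol\theta_k\notin\Theta_U(\epsilon,\alpha)\}\le F_k+\frac52\cdot\frac{\xi}{50}<\xi.\qquad\square$$

## B Proof of Theorem 2

We may assume $\alpha\le\Gamma a/25$ and $a\le\Gamma\tau/25$, since otherwise (6) is trivial. Put
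$$\ell=4\Big(\varphi(\tau,a)+\frac\alpha k\Big),\qquad \eta=\frac{12a}{\Gamma\tau}<1,\qquad \zeta=\frac{12\alpha}{\Gamma a}.$$
Choose $T_0$ and $A_0$, of measures $\tau$ and $a$, with $\int_{T_0}Q(\cdot,A_0)\le\tau\ell/4$. In the first two parts of the proof we extract a trap from $T_0$ and a high plateau from $A_0$. In the third we bound the effect of an arbitrary schedule.

Let $X_0,X_1,\dots$ be the chain with kernel $Q$. For disjoint sets $A$ and $T$, let $\omega_{A,T}(\theta)$ be the probability, given $X_0=\theta$, that $X_1,X_2,\dots$ visits $A\cup T$ and that its first such visit is in $A$. Let $h_{A,T}$ equal 1 on $A$, 0 on $T$, and $\omega_{A,T}$ elsewhere. Then $Qh_{A,T}=\omega_{A,T}$.

We also need an inequality for the averages $v_S,v_T$ of a function $v$ over disjoint sets $S,T$ of positive measure:
$$(v_S-v_T)^2\le\Big(\frac1{\lambda(S)}+\frac1{\lambda(T)}\Big)\frac{\mathcal E(v,v)}\Gamma. \tag{16}$$
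It follows from (9) and the Cauchy–Schwarz inequality, applied with the mean-zero function $1_S/\lambda(S)-1_T/\lambda(T)$.

**The trap.** We first show that every set $T$ disjoint from $A_0$, with $\lambda(T)\ge\tau/4$, satisfies
$$\lambda\{\theta\notin A_0:\omega_{A_0,T}(\theta)>\eta\}\le\tau/4. \tag{17}$$
Drop the subscripts. The function $(I-Q)h$ equals $1-\omega$ on $A_0$, equals $-\omega$ on $T$, and vanishes elsewhere. Its integral is zero, so $\int_T\omega\le a$. The part of the set in (17) that lies in $T$ therefore has measure at most $a/\eta\le\tau/12$.

The remaining part lies in $S=\{h\ge\eta\}$. The function $v=\min\{h,\eta\}$ is a non-decreasing, 1-Lipschitz function of $h$. Hence $\mathcal E(v,v)\le\mathcal E(v,h)\le\eta a$. By (16),
$$\frac{12}\tau=\frac{\eta\Gamma}a\le\frac1{\lambda(S)}+\frac4\tau.$$
Thus $\lambda(S)\le\tau/8$, and (17) follows.

Now define
$$T_1=\{\theta\in T_0\setminus A_0:Q(\theta,A_0)\le\ell\},\qquad T_{j+1}=\{\theta\in T_1:\omega_{A_0,T_j}(\theta)\le\eta\}.$$
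Markov's inequality gives $\lambda(T_1)\ge3\tau/4-a\ge\tau/2$. Shrinking $T$ increases $\omega_{A_0,T}$, so the sets $T_j$ decrease. By (17) and induction, all have measure at least $\tau/4$.

From now on let $T=\bigcap_{j\ge1}T_j$. A finite path that avoids $T$ avoids $T_j$ for all large $j$, so $\omega_{A_0,T_j}\uparrow\omega_{A_0,T}$. Consequently $\lambda(T)\ge\tau/4$, and at every point of $T$,
$$Q(\cdot,A_0)\le\ell,\qquad \omega_{A_0,T}\le\eta.$$

**The high plateau.** Let $Q_T=1_{T^c}Q1_{T^c}$. If $v$ vanishes on $T$, then
$$\Big|\int v\,Qv\Big|\le(1-\Gamma)\int v^2+\Gamma\Big(\int v\Big)^2\le(1-\Gamma\lambda(T))\int v^2.$$
So $Q_T$ has norm less than 1, and $Y=\sum_{n\ge0}Q_T^n1_{A_0}$ belongs to $L^2(\lambda)$. The value $Y(\theta)$ is the expected number of visits to $A_0$, counting time 0, before the chain enters $T$.

We have $Y=0$ on $T$ and $(I-Q)Y=1_{A_0}$ off $T$. Hence $\mathcal E(Y,Y)=aY_{A_0}$, and (16) gives
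$$Y_{A_0}\le\frac{1+4a/\tau}{\Gamma}\le\frac2\Gamma.$$
The set $A_1=\{\theta\in A_0:Y(\theta)\le4/\Gamma\}$ thus has measure at least $a/2$.

For $E\subset A_1$, let $m_\theta(E)$ be the expected number of visits of $X_1,X_2,\dots$ to $E$ before this sequence enters $T$, given $X_0=\theta$. The measure $m_\theta$ is absolutely continuous, because $Q$ has a density. The strong Markov property at the first visit to $A_1$ gives $m_\theta(A_1)\le4/\Gamma$ for every $\theta$.

Let $d=3\alpha/a<1$. Let $A^{(n)}$ consist of those $\theta\in A_1$ for which $n$ times the first coordinate has fractional part less than $d$. For every integrable $\psi$,
$$\int_{A^{(n)}}\psi\longrightarrow d\int_{A_1}\psi,$$
as one sees by approximating $\psi1_{A_1}$ in $L^1$ by step functions. Hence $\lambda(A^{(n)})$ converges to a number in $[3\alpha/2,3\alpha]$. Moreover, for every $\theta$,
$$\limsup_n\omega_{A^{(n)},T}(\theta)\le\lim_nm_\theta(A^{(n)})\le\frac{4d}\Gamma=\zeta.$$
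By dominated convergence we can fix $A=A^{(n)}$ such that, with $\omega=\omega_{A,T}$,
$$\alpha<\lambda(A)\le4\alpha,\qquad \int(\omega-\zeta)_+\le\frac{\alpha}{k2^k}.$$
Since $A\subset A_0$, we still have $Q(\cdot,A)\le\ell$ and $\omega\le\eta$ on $T$. Since $f_t\le2^t$, every annealing chain satisfies $\mathbb E\,\omega(\boldsymbol\theta_t)\le\zeta+\alpha/k$ for $t\le k$.

**An arbitrary schedule.** Choose $\tilde r\in(r,1)$ so close to $r$ that $R=k^{\tilde r}\le\frac{25}{24}k^r$. Define
$$U=1\text{ on }A,\qquad U=W^{-1}(1-\tilde r)\text{ on }T,\qquad U=0\text{ elsewhere}.$$
The value on $T$ is less than $1-\epsilon$, and $\lambda(A)>\alpha$. Therefore $\Theta_U(\epsilon,\alpha)=A$.

Write $h=h_{A,T}$. Fix a step $t$ and put $p=e^{-J_tD}\in(0,1]$. There are three cases.

- Outside $A\cup T$ every proposal is accepted, so $P_th=h=\omega$.
- On $T$, a move to level zero is accepted with probability $p^{1-\tilde r}$, so $P_th\le\ell+p^{1-\tilde r}\eta$.
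- On $A$, every proposal is accepted with probability at least $p$, so $P_th\le1-p(1-\omega)$.

In all three cases,
$$P_th\le(1-p)h+p\,\omega+\ell+p^{1-\tilde r}\eta.$$
Considering $p\ge1/k$ and $p<1/k$ separately shows that $p^{1-\tilde r}\le R(p+1/k)$. Thus $H_t=\mathbb E\,h(\boldsymbol\theta_t)$ satisfies
$$H_t\le(1-p)H_{t-1}+p(\zeta+R\eta)+\Delta,\qquad \Delta=\ell+\frac{R\eta+\alpha}k.$$

Initially $H_0\le\lambda(A)+\int\omega\le\zeta+5\alpha$. By induction, $H_t\le\zeta+R\eta+5\alpha+t\Delta$, whatever the successive values of $p$. Since $h\ge1_A$,
$$\mathbb P\{\boldsymbol\theta_k\in A\}\le\zeta+2R\eta+10\alpha+4k\varphi(\tau,a)\le\frac{22\alpha}{\Gamma a}+\frac{25k^ra}{\Gamma\tau}+4k\varphi(\tau,a).\qquad\square$$

## C Proof of Theorem 3

Write $\bar\Phi=1-\Phi$, and define $z_p$ by $\bar\Phi(z_p)=p$. Let $x$ be a standard Gaussian vector in $\mathbb R^N$, and let $x'=\rho x+\sqrt{1-\rho^2}\,Z$ with $Z$ an independent copy of $x$.

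Borell's theorem [14] states that, among sets $T,B$ of given Gaussian measures, $\mathbb P\{x\in T,\ x'\in B\}$ is maximized by nested parallel half-spaces. Apply it with $B=A^c$. The infimum in Definition 2 is then attained by $T=\{x_1\le-z_\tau\}$ and $A=\{x_1\ge z_a\}$. In particular, $\varphi$ does not depend on $N$.

Half of the measure of this $T$ lies in $\{-z_{\tau/2}\le x_1\le-z_\tau\}$. Hence
$$\frac12\bar\Phi\Big(\frac{z_a+\rho z_{\tau/2}}{\sqrt{1-\rho^2}}\Big)\le\varphi(\tau,a)\le\bar\Phi\Big(\frac{z_a+\rho z_\tau}{\sqrt{1-\rho^2}}\Big). \tag{18}$$

Fix $s\in[0,1)$, put $\tau=a^{s^2}/2$, and let $a\to0$. Since $\log\bar\Phi(z)\sim-z^2/2$ as $z\to\infty$, we get
$$\frac1{\varphi(\tau,a)}=a^{-(1+\rho s)^2/(1-\rho^2)+o(1)},\qquad \Big(\frac\tau a\Big)^{1/r}=a^{-(1-s^2)/r+o(1)}. \tag{19}$$
The first quantity is non-increasing in $\tau$ and the second is increasing. For any $\tau$, therefore, $K(a)$ lies between their minimum and their maximum.

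Let $v=\sqrt{1-r}$. If $\rho\le v$, take $s=(v-\rho)/(1-\rho v)$. Then
$$1+\rho s=\frac{1-\rho^2}{1-\rho v},\qquad 1-s^2=\frac{r(1-\rho^2)}{(1-\rho v)^2},$$
so both quantities in (19) equal $a^{-\chi+o(1)}$.

If $\rho\ge v$, take $s=0$. Since $1/(1-\rho^2)\ge1/r$, we get $K(a)\ge a^{-1/r+o(1)}$. The bound $K(a)\le a^{-1/r}$ always holds.

In both cases $K(a)=a^{-\chi+o(1)}$. Corollary 1 completes the proof, because $\Gamma=1-\rho$ and $G=\alpha^{-o(1)}$. $\square$

## D Proof of Theorem 4

Suppose that the constant schedule $J_t=\beta/D$ gives confidence $\sigma$ for every criterion, and that $k\le\alpha^{-r^{-2/3}/16}$.

We first show that the temperature must be low. Take the first criterion of Section 2, with lower value $c<1-\epsilon$. The density $e^{\beta[W(U)-W(c)]}$ is invariant and dominates $f_0=1$, so it dominates $f_k$. Letting $c\uparrow1-\epsilon$ gives (2) again. Thus $e^{-\beta}\le(2\alpha/\sigma)^{1/r}$.

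We now build a staircase that leads a cold chain away from the optimizers. Let $z=z_{2\alpha}$, with $\alpha$ small enough that $z>0$. Let $m=\lceil r^{-1/3}\rceil$, so that $2\le m\le2r^{-1/3}$. Put $c_1=z/8$ and $c_j=-(j-1)z/2$ for $2\le j\le m$. Define
$$A=\{x_1\ge z\},\qquad S_j=\{x_1\le c_j\},\qquad S_{m+1}=\emptyset.$$
Let $W(U)$ equal 1 on $A$, equal $j/(2m)$ on $S_j\setminus S_{j+1}$, and vanish elsewhere. Since $W(1-\epsilon)=1-r>1/2$ and $\lambda(A)=2\alpha$, we have $\Theta_U(\epsilon,\alpha)=A$.

From a point of $S_j$ with $j<m$, the probabilities of proposing a point of $A$ and of $S_{j+1}$ are, respectively,
$$\bar\Phi\Big(\frac{z-\rho x_1}{\sqrt{1-\rho^2}}\Big)\qquad\text{and}\qquad\bar\Phi\Big(\frac{\rho x_1-c_{j+1}}{\sqrt{1-\rho^2}}\Big).$$
The first numerator is at least $7z/8$. It exceeds the second by $z-2\rho x_1+c_{j+1}\ge z/4$. For $j=1$ this uses $x_1\le z/8$. For $j\ge2$ it uses $2\rho\ge1$ and $x_1\le c_j<0$.

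For $v,h\ge0$ we have $\bar\Phi(v+h)\le e^{-h^2/2}\bar\Phi(v)$. So the first probability is at most $e^{-z^2/32}$ times the second. From $S_j\setminus S_{j+1}$, both kinds of proposal are always accepted. The first exit from this level therefore leads to $A$ with probability at most $e^{-z^2/32}$.

From $S_m$, a point of $A$ is proposed with probability at most $\bar\Phi((m+3)z/4)$. At any step, a downward move has probability at most $e^{-\beta/(2m)}$.

To reach $A$, the chain must start outside $S_1$, jump to $A$ on its first exit from a level $j<m$, move downward at some step, or jump to $A$ from $S_m$. Hence
$$\mathbb P\{\boldsymbol\theta_k\in A\}\le\bar\Phi(z/8)+me^{-z^2/32}+k\Big(\frac{2\alpha}\sigma\Big)^{1/(2mr)}+k\,\alpha^{(m+3)^2/16+o(1)}.$$
Both $1/(2mr)$ and $(m+3)^2/16$ exceed $r^{-2/3}/16$. The right side thus tends to zero as $\alpha\to0$, which contradicts the assumed confidence. $\square$

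## References

[1] A. Lecchini-Visintini, J. Lygeros and J. Maciejowski. Simulated annealing: Rigorous finite-time guarantees for optimization on continuous domains. *Advances in Neural Information Processing Systems 20*, 2007. arXiv:0709.2989.

[2] A. Lecchini-Visintini, J. Lygeros and J. Maciejowski. Stochastic optimization on continuous domains with finite-time guarantees by Markov chain Monte Carlo methods. *IEEE Transactions on Automatic Control*, 55, 2010. Numbering as in arXiv:0906.1055.

[3] M. Vidyasagar. Randomized algorithms for robust controller synthesis using statistical learning theory. *Automatica*, 37, 2001.

[4] S. Kirkpatrick, C. D. Gelatt and M. P. Vecchi. Optimization by simulated annealing. *Science*, 220, 1983.

[5] B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13, 1988.

[6] R. Holley and D. Stroock. Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics*, 115, 1988.

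[7] O. Catoni. Rough large deviation estimates for simulated annealing: Application to exponential schedules. *Annals of Probability*, 20, 1992.

[8] W. Tang and X. Y. Zhou. Simulated annealing from continuum to discretization: A convergence analysis via the Eyring–Kramers law. arXiv:2102.02339, 2021.

[9] I. Kontoyiannis and S. Meyn. Fast PAC global optimization via restarted Langevin: Exploration, exploitation, and degenerate cooling. arXiv:2609.06196, 2026.

[10] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms*, 4, 1993.

[11] B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075, 2024.

[12] Y. He, T. Jiang, Z. Lei, S. Wang and C. Zhang. Understanding simulated annealing: From weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877, 2026.

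[13] A. Bovier and F. den Hollander. *Metastability: A Potential-Theoretic Approach*. Springer, 2015.

[14] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70, 1985.

[15] S. L. Cotter, G. O. Roberts, A. M. Stuart and D. White. MCMC methods for functions: Modifying old algorithms to make them faster. *Statistical Science*, 28, 2013.

[16] I. Wegener. Simulated annealing beats Metropolis in combinatorial optimization. *Proceedings of ICALP*, 2005.
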